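# Restarted augmented Rayleigh–Ritz projections can lose their block acceleration from a Gaussian start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Rayleigh–Ritz (ARR) method of Wen and Zhang applies a filter $\rho(A)^q$ to $k$ vectors and extracts Ritz vectors from a Krylov space with $p$ additional blocks. After one projection, the error is governed by eigenvalue number $(p+1)k+1$. We show that this rate does not extend to the restarted iteration uniformly in the dimension $n$. We work in exact arithmetic, with $k\ge2$, a fixed filter and no deflation. Prescribe the leading $(p+1)k+1$ eigenvalues, the unwanted ones distinct, and a polynomial filter that separates them in order and has a real zero to their left. For large $q$ and $n\gg q^{4(p-1)}$, we append smaller eigenvalues so that, with high probability over a Gaussian start, two cycles achieve the predicted reduction and every later cycle misses it by a factor of order at least
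$$\min\{q^{1-p}n^{1/4},\ |\rho(\lambda_{k+p+1})/\rho(\lambda_{(p+1)k+1})|^q\}.$$
The rank assumption of Wen and Zhang holds in every cycle. For $n$ exponential in $q$, the rate is that of eigenvalue number $k+p+1$, which matches an upper bound for all convergent runs.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\xi_1,\dots,\xi_n$. Suppose that the first $k$ eigenvectors are wanted. Subspace iteration alternates between multiplying a block by a filter $\rho(A)^q$ and performing a Rayleigh–Ritz projection. Write $\rho_i=|\rho(\lambda_i)|$. If the block has $m\ge k$ columns and the $\rho_i$ decrease, the error in $\xi_j$ generically shrinks by $(\rho_{m+1}/\rho_j)^q$ per cycle [10]. The $m-k$ extra columns, called guard vectors, must all be filtered.

Wen and Zhang [13] proposed to filter only $k$ columns $X$ and to project onto the range of $[X\ AX\ \cdots\ A^pX]$, generically of dimension $m=(p+1)k$. They proved that this space contains an approximation with error $O((\rho_{m+1}/\rho_k)^q)$. For one projection, therefore, $pk$ cheap vectors do the work of $pk$ guard vectors. Their eigensolver repeats this step, so one would like the same statement for the repeated iteration.

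The purpose of this work is to find how much of that statement holds independently of $n$. We keep the filter fixed, use exact arithmetic without deflation, and impose the separation conditions (3.1) below. For $k\ge2$ and large $q$, the contributions are as follows.

1. Every such leading spectrum can be completed to a matrix on which, from a Gaussian start, each cycle after the second is slower than predicted (Theorem 4.6). For the default $p=1$ and large $n$, the contraction factor is with high probability at least a constant times
$$\min\{n^{1/4}\rho_{2k+1}^q,\ \rho_{k+2}^q\}\big/\rho_j^q .$$
This holds for all $j\le k$, including $j=1$.
2. The best index in a dimension-free convergence rate is exactly $k+p+1$, even for Gaussian starts (Theorem 4.5 and Corollary 4.7). In this sense the $pk$ augmentation vectors are worth $p$ guard vectors.
3. No loss of rank is involved. In these runs the $G_1$-Assumption of [13] holds in its strongest form in every cycle (Proposition 4.8).

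The matrices depend on $q$ and $n$, and the full loss in item 2 is obtained with $n$ exponential in $q$. The one-projection theorem of [13] is not contradicted.

Section 2 reviews earlier results. Section 3 specifies the iteration and the matrices, Section 4 contains the analysis, and Section 5 concludes.

## 2. Overview of Related Convergence Results

### 2.1. A single projection

The $G_1$-Assumption of [13], with $m=(p+1)k$, requires that the first $m$ rows of $[X\ AX\ \cdots\ A^pX]$ in the eigenvector basis be linearly independent. Suppose it holds for $X=\rho(A)^qX_0$, with ordered filter values. Then [13, Theorem 4.4 and Corollary 4.5] gives a block $Y$ of $k$ vectors in the augmented space with
$$\frac{\max_{i>k}\|\xi_i^TY\|}{\min_{i\le k}\|\xi_i^TY\|}\le c_m\Big(\frac{\rho_{m+1}}{\rho_k}\Big)^q. \tag{2.1}$$
The constant $c_m$ depends on $X_0$. For Gaussian $X_0$ and the spectra considered here, it is $O(\sqrt{\log n})$ in probability. See [7, 14] for the journal accounts of ARR.

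The same mechanism lets a block Krylov space resolve more eigenvectors than its block size [15, 8, 2]. Kressner and Shao [5] recently obtained the sharp dependence on eigenvalue gaps. These random-matrix estimates concern a Gaussian block. They do not apply to the Ritz vectors from which a later cycle starts.

### 2.2. Restarted methods

Bounds for block Lanczos [11, 6] and for block gradient methods [9, 16] cover general starting subspaces. Their sharpness is a worst-case notion and does not say where a random start leads. We know of no earlier example in which the asymptotic factor of ARR from a Gaussian start deteriorates with the dimension.

Two of our tools adapt known ideas. Akaike [1] and Forsythe [4] showed that restarted gradient methods for linear systems slow down monotonically; see also [12, 3]. Lemma 4.2 is an approximate version of their argument for a filtered block eigensolver. In Lemma 4.3 we use the standard device of partitioning the rows of a block Krylov matrix into Vandermonde blocks; compare [2, 5]. The main new ingredient is the construction of Section 3 and its analysis in Lemma 4.4.

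## 3. The ARR Iteration and a Family of Matrices

We study the framework of [13] with its parameters held fixed.

> **Algorithm 1 (ARR iteration).** Input $A$, $\rho$, $q$, $p$ and $X_0\in\mathbb R^{n\times k}$. For $t=0,1,2,\dots$:
> 1. Compute $\hat X_t=\rho(A)^qX_t$.
> 2. Let $X_{t+1}$ consist of the $k$ leading Ritz vectors of $A$ from $\mathcal R[\hat X_t\ A\hat X_t\ \cdots\ A^p\hat X_t]$.

Here $\mathcal R$ denotes the range. We measure errors and convergence factors by
$$s_{t,j}=\sin\angle(\xi_j,\mathcal R(X_t)),\qquad \tau_j=\limsup_{t\to\infty}s_{t,j}^{1/t}\qquad(1\le j\le k).$$

Throughout, we fix the following *data*: integers $k\ge2$ and $p\ge1$, with $m=(p+1)k$; numbers $\lambda_1,\dots,\lambda_{m+1}$; and a real polynomial $\rho$ with a real zero $\zeta$. We assume
$$\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}>\dots>\lambda_{m+1}>\zeta,\qquad \min_{j\le k}\rho_j=\rho_k>\rho_{k+1}>\dots>\rho_{m+1}>0. \tag{3.1}$$
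For positive eigenvalues one may take $\rho(\lambda)=\lambda$. Chebyshev filters and the interpolating filters of [13] also have real zeros in the interval they damp.

A symmetric matrix is a *completion* of the data if its $m+1$ largest eigenvalues are the prescribed ones, and every other eigenvalue $\lambda$ satisfies $\lambda\ge\zeta$ and $|\rho(\lambda)|\le\rho_{m+1}$. The exponential factor in (2.1) is the same for all completions.

**The matrices $A_{q,n}$.** Put
$$f(\lambda)=\big(|\rho(\lambda)|/\rho_k\big)^q,\qquad f_i=f(\lambda_i),\qquad \ell=f_{m+1},$$
$$K=(2\rho_{k+p+1}/\rho_{m+1})^4,\qquad N=\min\{n-m-1-p(k-1),\ \lfloor K^q\rfloor\}.$$
By continuity there are $\gamma,\eta\in(\zeta,\lambda_{m+1})$ with
$$f(\gamma)=\ell N^{-1/4},\qquad f(\eta)=\ell N^{-1/2}. \tag{3.2}$$
Let $A_{q,n}$ have the eigenvalues $\lambda_1,\dots,\lambda_{m+1}$ together with

- the *middle* eigenvalues $\gamma_i=\gamma-i/q$, $0\le i<p$, each of multiplicity $k-1$;
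- the *bulk* eigenvalue $\eta$, of multiplicity $N$;
- the eigenvalue $\zeta$ in any remaining positions.

Since $|\rho(\gamma)|\ge\rho_{m+1}K^{-1/4}$, the point $\gamma$ stays away from $\zeta$, and $\rho(\gamma_i)/\rho(\gamma)=1+O(1/q)$. Hence $\theta_i=f(\gamma_i)/f(\gamma)$ lies between two positive constants for large $q$. For large $q$ and $N$, it follows that $A_{q,n}$ is a completion and that $\lambda_{m+1},\gamma_0,\dots,\gamma_{p-1},\eta$ are distinct.

The idea, which the proofs do not rely on, is as follows. The bulk gives the starting residual $k$ heavy directions of weight $\sqrt N$. Over two cycles, $\xi_{m+1}$ displaces one of them. The middle eigenvectors catch up with the other $k-1$ and acquire their weight, but have larger filter values. After that, only one residual direction can remove leading unwanted components without introducing a large error elsewhere.

## 4. Analysis of the ARR Iteration

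### 4.1. Notation

Constants $C,C_0,C_1,\varepsilon_0$ depend only on the data. Norms are Euclidean or spectral, $\mathbf i_j$ is the $j$-th unit vector of $\mathbb R^k$, and a semicolon stacks blocks vertically.

By orthogonal invariance, let the completion be $A=\operatorname{diag}(\Lambda_1,\Lambda)$, with $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $\Lambda$ diagonal. We replace $\rho(A)^q$ by $f(A)=\operatorname{diag}(F_1,F)$. This changes the iterated subspaces only by coordinate reflections.

Write $\mathcal R(X_t)=\mathcal R[I;E_t]$. Then $\mathcal R(\hat X_t)=\mathcal R[I;\hat E_t]$, where $\hat E_t=FE_tF_1^{-1}$. Define
$$\mathcal LE=E\Lambda_1-\Lambda E,\qquad L_j=\lambda_jI-\Lambda,\qquad M_t=(I+E_tE_t^T)^{-1}.$$
Column $j$ of $\mathcal LE$ is $L_jE(:,j)$. The spectrum of $L_j$ lies in $[g_0,g_1]$, where $g_0=\lambda_k-\lambda_{k+1}$ and $g_1=\lambda_1-\zeta$. Also $s_{t,j}=\|M_t^{1/2}E_t(:,j)\|$, which is comparable to $\|E_t(:,j)\|$ when $\|E_t\|\le1$.

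Let $\mathcal K_s(U)=\mathcal R[U\ \Lambda U\ \cdots\ \Lambda^{s-1}U]$. Since $A[I;E]=[I;E]\Lambda_1-[0;\mathcal LE]$, the projection space in Algorithm 1 is
$$\mathcal R[I;\hat E_t]\oplus(\{0\}\times\mathcal D_t),\qquad \mathcal D_t=\mathcal K_p(\mathcal L\hat E_t). \tag{4.1}$$

Let $\mathcal P_s$ be the space of $\mathbb R^k$-valued polynomials of degree at most $s$. If row $u_i^T$ of a block $U$ belongs to the eigenvalue $\mu_i$, let $U[a]$ be the vector with entries $u_i^Ta(\mu_i)$. Thus $\mathcal K_{s+1}(U)=U[\mathcal P_s]$. Division by $\lambda_j-\lambda$ gives, for $\beta\in\mathbb R^k$,
$$L_j^{-1}U\beta+\mathcal K_p(U)=\{L_j^{-1}U[a]:\ a\in\mathcal P_p,\ a(\lambda_j)=\beta\}. \tag{4.2}$$

We use two elementary facts. First, if matrices converge to a matrix of full row rank, their kernels converge to its kernel. Second, for distinct nodes $\mu_0,\dots,\mu_p$, the divided-difference weights $w_i=\prod_{i'\ne i}(\mu_i-\mu_{i'})^{-1}$ satisfy
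$$\sum_iw_i\mu_i^s=0\quad(0\le s<p),\qquad \sum_i\frac{w_i}{\lambda-\mu_i}=\prod_i\frac1{\lambda-\mu_i}. \tag{4.3}$$

### 4.2. Technical Results

We begin with the usual quasi-optimality of Ritz vectors, in a columnwise form.

**Lemma 4.1.** *There are $\varepsilon_0,C_0>0$ with the following property. Let $A$ be a completion, $\|\hat E\|<\varepsilon_0$, and $\mathcal D\subset\mathbb R^{n-k}$ a subspace. Then exactly $k$ Ritz values from $\mathcal R[I;\hat E]\oplus(\{0\}\times\mathcal D)$ exceed $\lambda_{k+1}$. Their Ritz vectors span a space $\mathcal R[I;E]$, and with $M=(I+EE^T)^{-1}$,*
$$\mathcal R(E-\hat E)\subset\mathcal D,\qquad \mathcal R(M\mathcal LE)\perp\mathcal D, \tag{4.4}$$
$$\|E(:,j)\|\le C_0\min\{\|x\|:x\in\hat E(:,j)+\mathcal D\}. \tag{4.5}$$

*Proof.* For an orthonormal block $Y=[Y_1;Y_2]$ of $k$ columns, the deficit $\operatorname{tr}\Lambda_1-\operatorname{tr}(Y^TAY)$ lies between $g_0\|Y_2\|_F^2$ and $g_1\|Y_2\|_F^2$. The leading Ritz vectors minimize it over the projection space, so their deficit is at most $g_1k\varepsilon_0^2$. For small $\varepsilon_0$, this and interlacing prove the claim about Ritz values and give $E$ with $\|E\|\le C\varepsilon_0$.

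The first relation in (4.4) is immediate. Let $P$ be the orthogonal projector onto $\mathcal R[I;E]$. The residual $(I-P)A[I;E]=-(I-P)[0;\mathcal LE]$ has lower block $-M\mathcal LE$ and is orthogonal to the projection space. This gives the second relation.

For $e=E(:,j)$ and $x\in\hat E(:,j)+\mathcal D$, (4.4) yields $e^TML_je=x^TML_je$. Since $\|I-M\|\le\|E\|^2$,
$$(g_0-g_1\|E\|^2)\|e\|^2\le g_1\|x\|\|e\|,$$
and (4.5) follows. ∎

Call a run *local* if $f_{k+1}\le\varepsilon_0$ and $\|\hat E_0\|<\varepsilon_0$. By (4.5), $\|E_{t+1}\|\le C\|\hat E_t\|$, while $\|\hat E_t\|\le f_{k+1}\|E_t\|$. We decrease $\varepsilon_0$ so that, in a local run, $\|E_1\|\le1/2$ and both $\|E_t\|$ and $\|\hat E_t\|$ at least halve in each cycle.

The next lemma shows that a slow cycle cannot be followed by a much faster one. For fixed $j$, put $|x|=(x^TL_jx)^{1/2}$ and $r_t=|E_{t+1}(:,j)|/|E_t(:,j)|$.

**Lemma 4.2.** *There is $C_1$ such that the following holds in every local run. If $t\ge1$, $E_t(:,j)\ne0$ and $r_t>C_1\|E_t\|^2/f_j$, then*
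$$r_{t'}\ge r_t-C_1\|E_t\|^2/f_j\qquad\text{for all }t'\ge t.$$

*Proof.* Let $e,e',e''$ be column $j$ of $E_t,E_{t+1},E_{t+2}$. Put
$$d=e'-Fe/f_j\in\mathcal D_t,\qquad d'=e''-Fe'/f_j\in\mathcal D_{t+1}.$$
By (4.5), $\|d\|\le C\|e\|/f_j$ and $\|d'\|\le C\|e'\|/f_j$. Since $F$ and $L_j$ commute,
$$e^TL_je''=|e'|^2-d^TL_je'+e^TL_jd'. \tag{4.6}$$
By (4.4), $d^TL_je'=d^T(I-M_{t+1})L_je'$. This has modulus at most $C\|E_t\|^2|e||e'|/f_j$.

For the last term, let $X=[I;E_t]$, let $R$ be the residual block of $[I;E_{t+1}]$, and set
$$\mathcal Z=\sum_{i<p}\mathcal R(A^if(A)R).$$
Because $R$ is orthogonal to $A^if(A)X$ for $i\le p$, the space $\mathcal Z$ is orthogonal to $X$ and $AX$, and hence to $[0;L_je]$. The next projection space is $\mathcal R[I;\hat E_{t+1}]+\mathcal Z$, so
$$[0;d']=[I;\hat E_{t+1}]\beta+z\qquad\text{with }z\in\mathcal Z.$$
Multiplying by $X^T$ gives $E_t^Td'=(I+E_t^T\hat E_{t+1})\beta$, so $\|\beta\|\le2\|E_t\|\|d'\|$. Multiplying by $[0;L_je]^T$ gives $e^TL_jd'=e^TL_j\hat E_{t+1}\beta$. This also has modulus at most $C\|E_t\|^2|e||e'|/f_j$.

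Apply Cauchy–Schwarz to the left side of (4.6) and divide by $|e||e'|$. We obtain $r_{t+1}\ge r_t-C\|E_t\|^2/f_j$. The corrections decrease geometrically, so induction proves the claim and keeps all the ratios positive. ∎

We now turn to $A_{q,n}$ with a standard Gaussian $X_0$. Call a sequence of pairs $(q,n)$ *admissible* if $q\to\infty$, $N/q^{4(p-1)}\to\infty$, and $\gamma,\eta,\theta_i$ converge. Bars denote limits. Along such a sequence we take all starting blocks from one infinite Gaussian array with $k$ columns, assigning rows in the order in which the eigenvalues were listed.

Rows belonging to $\zeta$ are annihilated by the first filter and can be discarded. The bulk rows $\Omega_b$ of $X_0$ factor as $Q_b\sqrt N\,\Xi$, where $Q_b$ has orthonormal columns and
$$\Xi=(\Omega_b^T\Omega_b/N)^{1/2}\to I\quad\text{almost surely}.$$
The bulk part of every iterate stays in $\mathcal R(Q_b)$. We may therefore replace the bulk by the $k$ rows $\sqrt N\,\Xi$. We call this the *reduced problem*. Its unwanted rows consist of $pk+1$ *head* rows, with eigenvalue matrix $\Lambda_h=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_{m+1})$, then the middle rows, then $k$ bulk rows. A superscript $(i)$ selects the $k-1$ middle rows belonging to $\gamma_i$.

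Let $\Omega_1$ be the first $k$ rows of $X_0$. Then
$$\mathcal LE_0=U_0B,\qquad U_0=[T;W;\sqrt N\,I],\qquad B=\Xi\,\Omega_1^{-1}(\Lambda_1-\eta I), \tag{4.7}$$
which defines $T$ and $W$. Almost surely $(T,W,B)$ converges to a limit $(\bar T,\bar W,\bar B)$. The limit has a density. Indeed, $\bar B$ has one, and given $\Omega_1$, the pair $(\bar T,\bar W)$ is an invertible linear image of Gaussian rows. Let $\Theta=\operatorname{diag}(\theta_iI_{k-1})$.

**Lemma 4.3.** *Almost surely the following statements hold.*

(i) *The map from $c\in\mathcal P_{p-1}$ to the first $pk$ entries of $\bar T[c]$ is bijective.*

*Consequently, there is a unique $\bar a_j\in\mathcal P_p$ such that $\bar a_j(\lambda_j)=\bar B(:,j)$ and the first $pk$ entries of $\bar T[\bar a_j]$ vanish. There is also a unique $h_j\in\mathbb R^{pk+1}$ that has the same last entry as $\bar T[\bar a_j]$ and satisfies*
$$\bar T[c]^Th_j=-c(\bar\eta)^T\bar a_j(\bar\eta)\qquad(c\in\mathcal P_{p-1}). \tag{4.8}$$
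*Put $\bar T_1=[h_1\ \cdots\ h_k]$ and $\bar W_1=\bar\Theta^2\,\bar W\cdot[\bar a_1(\bar\gamma)\ \cdots\ \bar a_k(\bar\gamma)]$.*

(ii) *The space $\bar T_1[\mathcal P_{p-1}]$ has dimension $pk$. The first $p+1$ entries of its unit normal $v$ are nonzero, and $v^T(\lambda_jI-\Lambda_h)^{-1}h_j\ne0$ for all $j\le k$.*

(iii) *For each $i<p$, the map $a\mapsto(\bar T_1[a],\bar W_1^{(i)}a(\bar\gamma))$ is a bijection from $\mathcal P_p$ to $\mathbb R^{pk+1}\times\mathbb R^{k-1}$.*

*Proof.* Up to scaling, $v$ is a vector of maximal minors. The assertions therefore say that finitely many rational functions of $(\bar T,\bar W,\bar B)$ do not vanish. It suffices to find, for each function, one point where it is defined and nonzero.

Partition the first $pk$ head rows into sets $I_1,\dots,I_k$ of size $p$. Let $\pi_j$ be the monic polynomial whose roots are the eigenvalues in $I_j$, and let $\psi_i$, $i\in I_j$, be the Lagrange polynomials for these nodes. Fix $J\le k$. Take $\bar B=I$, and let column $j$ of $\bar T$ be the indicator of $I_j$, with an additional $1$ in the last row when $j=J$.

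Then (i) holds and $\bar a_j=\pi_j\mathbf i_j/\pi_j(\lambda_j)$. By (4.8), $h_j$ vanishes outside the support of $\bar T(:,j)$, and for $i\in I_j$,
$$-\pi_j(\lambda_j)(h_j)_i=\begin{cases}(\psi_i\pi_j)(\bar\eta),&j\ne J,\\ (\psi_i\pi_j)(\bar\eta)+(\psi_i\pi_j)(\lambda_{m+1}),&j=J.\end{cases}$$
All roots of $\psi_i\pi_j$ exceed $\lambda_{m+1}\ge\bar\eta$. The terms are therefore nonzero and, when there are two, have the same sign. The last entry of $h_J$ is nonzero as well. Thus $\bar T_1$ has exactly the zero pattern of $\bar T$.

It follows that $\bar T_1[\mathcal P_{p-1}]$ has dimension $pk$. Its normal $v$ has the same support as $h_J$, with $v_i(h_J)_i$ proportional to the divided-difference weights. By (4.3), $v^T(\lambda_JI-\Lambda_h)^{-1}h_J\ne0$. Both $J$ and the partition are arbitrary, and $p+1\le pk$, so this covers every function in (ii).

Finally, $\bar T_1[a]=0$ means $a\in\operatorname{span}\{\pi_j\mathbf i_j:j\ne J\}$, and each $\pi_j(\bar\gamma)$ is nonzero. Taking each $\bar W^{(i)}$ to be the identity with row $J$ deleted gives (iii). ∎

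The next lemma is the core of the argument. Define
$$\sigma=\min\{f_{k+p+1},\ q^{1-p}N^{1/4}\ell\}.$$

**Lemma 4.4.** *Along an admissible sequence, almost surely, the runs are eventually local, and for every $j\le k$,*
$$\|E_1(:,j)\|=O(\ell/f_j),\qquad \|E_2(:,j)\|=O(\ell^2/f_j^2),\qquad \liminf\frac{f_j\|E_3(:,j)\|}{\sigma\|E_2(:,j)\|}>0.$$

*Proof.* Fix an outcome for which $(T,W,B)$ converges, $\bar B$ is invertible, and Lemma 4.3 holds. Implied constants may depend on this outcome. Put $\omega=N^{-1/2}$.

*First cycle.* By (3.2) and (4.7),
$$FU_0[a]=\big[f(\Lambda_h)T[a];\ \ell\omega^{1/2}\Theta W[a];\ \ell\,a(\eta)\big]. \tag{4.9}$$
In particular $\hat E_0\to0$, so the runs are eventually local. By (4.2) and (4.4),
$$E_1(:,j)=f_j^{-1}L_j^{-1}FU_0[a_j],\qquad a_j\in\mathcal P_p,\quad a_j(\lambda_j)=B(:,j).$$
By (i), some bounded polynomial with this value at $\lambda_j$ makes the first $pk$ entries of (4.9) vanish. Hence (4.5) gives $\|E_1(:,j)\|=O(\ell/f_j)$. The first $pk$ entries of $T[a_j]$ are then $O(\ell/f_m)=o(1)$, and (i) shows that $a_j\to\bar a_j$.

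Let $U_1$ have columns $\ell^{-2}F^2U_0[a_j]$. Then
$$L_j\hat E_1(:,j)=(\ell/f_j)^2U_1(:,j),\qquad U_1=[T_1;\ \omega W_1;\ \omega B_1], \tag{4.10}$$
where $W_1\to\bar W_1$ and $B_1=[a_1(\eta)\ \cdots\ a_k(\eta)]$ is bounded.

For fixed $c\in\mathcal P_{p-1}$, (4.4) gives $(FU_0[c])^TM_1FU_0[a_j]=0$. Replacing $M_1$ by $I$ causes an error $O(\ell^3)$, since $\|E_1\|$ and $\|FU_0[a_j]\|$ are $O(\ell)$. After division by $\ell^2$,
$$T[c]^TT_1(:,j)+c(\eta)^Ta_j(\eta)=O(\omega+\ell).$$
The last entry of $T_1(:,j)$ equals that of $T[a_j]$. Comparison with (4.8), using (i), proves $T_1\to\bar T_1$.

*Second cycle.* By (4.2) and (4.10),
$$E_2(:,j)=(\ell/f_j)^2L_j^{-1}y_j,\qquad y_j=U_1[b_j],\qquad b_j=\mathbf i_j+(\lambda_j-\lambda)c_j,$$
with $c_j\in\mathcal P_{p-1}$. By (4.5), $y_j$ is bounded, which proves the second estimate of the lemma. The head of $L_j^{-1}y_j$ is
$$(\lambda_jI-\Lambda_h)^{-1}T_1(:,j)+T_1[c_j]. \tag{4.11}$$
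By (ii), $c_j$ is therefore bounded. Consequently, outside the head, $y_j$ is $O(\omega)$ and $E_2$ is $o(\omega)$.

By (4.4), every $b_j$ belongs to
$$\mathcal C=\{a\in\mathcal P_p:\ M_2U_1[a]\perp U_1[\mathcal P_{p-1}]\}.$$
These $pk$ equations converge to the independent equations $\bar T_1[a]\perp\bar T_1[\mathcal P_{p-1}]$. Thus $\dim\mathcal C=k$, and the head of $y_j$ equals $\alpha_jv+o(1)$ for bounded scalars $\alpha_j$. By (ii), the inner product of (4.11) with $v$ has a nonzero limit. Hence $|\alpha_j|$ is bounded away from zero.

Impose one more equation by setting
$$\mathcal C'=\{a\in\mathcal C:\ T_1[a]\in T_1[\mathcal P_{p-1}]\}.$$
The limiting system is equivalent to $\bar T_1[a]=0$, which has rank $pk+1$ by (iii). So $\mathcal C'$ has a basis of $k-1$ polynomials converging to a basis of that kernel. Since $|\alpha_j|$ is bounded below, $\mathcal C=\operatorname{span}(b_j)\oplus\mathcal C'$ for each $j$.

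We claim that the heads associated with $\mathcal C'$ are $O(\omega^2)$. Let $a$ be one of the basis polynomials, put $\mu=\|T_1[a]\|$, and write $T_1[a]=T_1[c]$ with $c\in\mathcal P_{p-1}$ and $\|c\|=O(\mu)$. Then
$$0=U_1[c]^TM_2U_1[a]=\mu^2+O(\omega^2\mu)-(E_2^TU_1[c])^T(I+E_2^TE_2)^{-1}E_2^TU_1[a].$$
The bounds on the rows of $E_2$ give $E_2^TU_1[c]=o(1)\mu$ and $E_2^TU_1[a]=o(1)(\mu+\omega^2)$. Hence $\mu=O(\omega^2)$.

Let $Y$ have the $k-1$ columns $\omega^{-1}U_1[a]$, with $a$ running through this basis. Its head $Y_h$ is $O(\omega)$. By (iii), its square middle blocks $Y^{(i)}$ converge to nonsingular matrices. Moreover, $\mathcal R(\mathcal LE_2)\subset U_1[\mathcal C]$, so for each $j$,
$$\mathcal D_2\subset F\big(\mathcal K_p(y_j)+\mathcal K_p(Y)\big). \tag{4.12}$$

*Third cycle.* Fix $j$. We construct a vector $z=[z_h;z_{\rm mid};0]$ orthogonal to $\mathcal K_p(y_j)+\mathcal K_p(Y)$, with $z_h$ supported on the first $p+1$ head rows.

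Let $\chi_i$ be the Lagrange polynomials for $\gamma_0,\dots,\gamma_{p-1}$. They are $O(q^{p-1})$ on $[\zeta,\lambda_1]$. Orthogonality to $\mathcal K_p(Y)$ is equivalent to
$$(Y^{(i)})^Tz^{(i)}=-Y_h^T\chi_i(\Lambda_h)z_h\qquad(0\le i<p).$$
These equations determine $z_{\rm mid}$ as a linear function of $z_h$, of norm $O(q^{p-1}\omega)=o(1)$.

Orthogonality to $\mathcal K_p(y_j)$ now imposes $p$ equations on the $p+1$ free entries of $z_h$. After division by $\alpha_j$, they converge to
$$\sum_{i=1}^{p+1}z_iv_i\lambda_{k+i}^s=0\qquad(0\le s<p).$$
This system has rank $p$ by (ii). We can therefore choose $z$ so that the $z_iv_i$ converge to the divided-difference weights. By (4.3),
$$\alpha_j^{-1}z^TL_j^{-1}y_j\to\prod_{i=1}^{p+1}(\lambda_j-\lambda_{k+i})^{-1}\ne0.$$
Thus $E_2(:,j)\ne0$, and $|z^TE_2(:,j)|/\|E_2(:,j)\|$ is bounded away from zero.

By (4.12), $F^{-1}z\perp\mathcal D_2$. It follows from (4.4) that
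$$(F^{-1}z)^TE_3(:,j)=(F^{-1}z)^T\hat E_2(:,j)=f_j^{-1}z^TE_2(:,j).$$
Finally,
$$\|F^{-1}z\|=O\Big(\frac1{f_{k+p+1}}+\frac{q^{p-1}\omega}{\ell\omega^{1/2}}\Big)=O(1/\sigma).$$
Cauchy–Schwarz completes the proof. ∎

### 4.3. Main Results

We first record the rate that holds for every completion. Its proof is the classical one, in which a scalar polynomial annihilates a few eigenvalues [11].

**Theorem 4.5.** *Assume (3.1). There is $C$, depending only on the data, such that for $q\ge C$, for every completion, and for every run of Algorithm 1 converging to $\operatorname{span}(\xi_1,\dots,\xi_k)$,*
$$\tau_j\le C(\rho_{k+p+1}/\rho_j)^q\qquad(1\le j\le k).$$

*Proof.* After finitely many cycles the run is local. Let $\pi(\lambda)=\prod_{i=1}^p(\lambda-\lambda_{k+i})$. The vector $\pi(\Lambda)\hat E_t(:,j)/\pi(\lambda_j)$ lies in $\hat E_t(:,j)+\mathcal D_t$. Its norm is at most $(g_1/g_0)^pf_{k+p+1}\|E_t(:,j)\|/f_j$. Apply (4.5). ∎

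This argument treats each column separately and uses only $p$ of the $pk$ augmentation vectors for it. Our main result shows that, in high dimension, the others need not improve the order of the bound.

**Theorem 4.6.** *Assume $k\ge2$ and (3.1), and let $0<\delta<1$. There is $C_\delta$, depending only on $\delta$ and the data, with the following property. Let $q\ge C_\delta$ and $n\ge C_\delta q^{4(p-1)}$, and run Algorithm 1 on the completion $A_{q,n}$ from a standard Gaussian $X_0$. With probability at least $1-\delta$, the following hold for all $j\le k$.*

(a) *The run converges to $\operatorname{span}(\xi_1,\dots,\xi_k)$, and the $G_1$-Assumption with $m=(p+1)k$ holds in every cycle.*

(b) *For $t=1,2$, we have $s_{t,j}\le C_\delta(\rho_{m+1}/\rho_j)^{qt}$.*

(c) *For every $t\ge2$,*
$$\frac{s_{t+1,j}}{s_{t,j}}\ \ge\ \frac{\min\{q^{1-p}n^{1/4}\rho_{m+1}^q,\ \rho_{k+p+1}^q\}}{C_\delta\,\rho_j^q}. \tag{4.13}$$
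*In particular, $\tau_j$ satisfies the same lower bound.*

*Proof.* Suppose that no constant works. Then for every large integer $\nu$ there are $q\ge\nu$ and $n\ge\nu q^{4(p-1)}$ for which the conclusions, with $C_\delta=\nu$, fail with probability greater than $\delta$. Since $K>1$, we have $N/q^{4(p-1)}\to\infty$. By compactness we may pass to an admissible subsequence.

By Lemma 4.4, almost surely the runs are eventually local, hence convergent, and (b) holds for all large $\nu$. Proposition 4.8 below supplies the rest of (a).

Eventually $\sigma\ge\ell$, while $\|E_2\|^2=O(\ell^4)=o(\sigma)$. Lemmas 4.4 and 4.2 therefore give, almost surely,
$$\liminf_{\nu\to\infty}\ \frac{f_j}{\sigma}\,\inf_{t\ge2}r_t>0.$$
The ratios $r_t$ and $s_{t+1,j}/s_{t,j}$ are comparable. If $N=\lfloor K^q\rfloor$, then $\sigma=f_{k+p+1}$ for large $q$. Otherwise $N\ge n/2$ for large $n$. In both cases (c) holds for all large $\nu$.

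Thus the indicator of failure tends to zero almost surely, and so does its expectation. This is a contradiction. ∎

**Corollary 4.7.** *Assume $k\ge2$ and (3.1), and let $0<\delta<1$. For all large $q$ and*
$$n=\big\lceil q^{4(p-1)}(\rho_{k+p+1}/\rho_{m+1})^{4q}\big\rceil,$$
*a Gaussian start on $A_{q,n}$ gives, with probability at least $1-\delta$,*
$$C_\delta^{-1}(\rho_{k+p+1}/\rho_j)^q\le\tau_j\le C(\rho_{k+p+1}/\rho_j)^q\qquad(1\le j\le k).$$
*Consequently, $\rho_{k+p+1}$ cannot be replaced in Theorem 4.5 by any smaller number, such as $\rho_{k+p+2}$. This remains so if the constant may grow like $n^{o(1)}$ and the bound need only hold with a fixed positive probability over Gaussian starts.*

*Proof.* For this $n$, the minimum in (4.13) equals $\rho_{k+p+1}^q$. Combine Theorems 4.5 and 4.6. For the last assertions, note that $n^{o(1)}=e^{o(q)}$ and that $\delta$ is arbitrary. ∎

In particular, the right side of (2.1), with $c_m$ evaluated at the starting block, does not bound the convergence factor. On the same matrices, classical subspace iteration with $m$ vectors has factor $(\rho_{m+1}/\rho_j)^q$. Up to constants, ARR has the factor of subspace iteration with $k+p$ vectors.

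### 4.4. Validity of the $G_1$-Assumption

By (4.1), the $G_1$-Assumption holds for $\hat X_t$ exactly when $\Delta_t\ne0$, where $\Delta_t$ is the determinant of the first $pk$ rows of $[\mathcal L\hat E_t\ \cdots\ \Lambda^{p-1}\mathcal L\hat E_t]$. For $t=0$ this is known to hold almost surely [2, 5]. We need it after every restart.

**Proposition 4.8.** *Let $A$ be a completion with $n-k\ge m+1$, $F$ nonsingular, $f_{k+1}\le\varepsilon_0$, and no eigenvalue of multiplicity greater than $k$. For almost every $\hat E_0$ with $\|\hat E_0\|<\varepsilon_0$, we have $\Delta_t\ne0$ for all $t$.*

The reduced problem for $A_{q,n}$ satisfies these hypotheses for large $q$ and $N$, and its $\hat E_0$ has a density. The proposition thus completes Theorem 4.6(a).

*Proof.* We extend the iteration analytically across points where the residual loses rank. Call $(\hat E,\mathcal S)$ *regular* if $\|\hat E\|<\varepsilon_0$, $\mathcal S$ is a $k$-dimensional space containing $\mathcal R(\mathcal L\hat E)$, and $\dim\mathcal K_{p+1}(\mathcal S)=m$. Apply Lemma 4.1 with $\mathcal D=\mathcal K_p(\mathcal S)$ to obtain $E$ and $M$, and put
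$$\mathcal S^+=\{y\in\mathcal K_{p+1}(\mathcal S):\ My\perp\mathcal K_p(\mathcal S)\}.$$
This space has dimension $k$, and it contains $\mathcal R(\mathcal LE)$ by (4.4). Define the next pair to be $(FEF_1^{-1},F\mathcal S^+)$.

*Regularity is preserved.* Let
$$\mathcal V_s=\mathcal R[I;\hat E]\oplus(\{0\}\times\mathcal K_s(\mathcal S)),\qquad \mathcal X=\mathcal R[I;E],\qquad \mathcal V=\mathcal V_{p+1}\ominus\mathcal V_p,$$
with $\mathcal K_0=\{0\}$. Then $A\mathcal V_s\subset\mathcal V_{s+1}$, so $A^i\mathcal V\perp\mathcal V_{p-i}$ for $0\le i\le p$.

The projection of $[0;y]$ onto $\mathcal X^\perp$ has lower block $My$, and lies in $\mathcal V$ when $y\in\mathcal S^+$. Hence $\mathcal X+(\{0\}\times\mathcal S^+)=\mathcal X+\mathcal V$, and
$$\mathcal X+\mathcal V+A\mathcal V+\dots+A^p\mathcal V\subset\mathcal X+(\{0\}\times\mathcal K_{p+1}(\mathcal S^+)).$$
It suffices to show that the left side has dimension $(p+2)k$. Suppose $x+\sum_{i\le d}A^iv_i=0$, with $x\in\mathcal X$, $v_i\in\mathcal V$ and $d\le p$. Then $x\perp\mathcal V_0$, so $x=0$ because $I+\hat E^TE$ is invertible. The terms with $i<d$ are orthogonal to $\mathcal V_{p+1-d}$. Therefore $v_d$ is orthogonal to $\mathcal V_p+A^d\mathcal V_{p+1-d}=\mathcal V_{p+1}$, which forces $v_d=0$. Descending induction on $d$ proves the claim.

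*Regular starts form a connected set.* The pair $(\hat E_0,\mathcal R(U))$, with $U=\mathcal L\hat E_0$, fails to be regular only if $U[a]=0$ for some nonzero $a\in\mathcal P_p$. Suppose $a$ vanishes at exactly $d\le p$ distinct eigenvalues of $\Lambda$. Up to scaling, such polynomials have $(p+1-d)k-1$ parameters. Each imposes at least $n-k-dk$ independent linear conditions on $U$. Since $\mathcal L$ is invertible, the exceptional algebraic set has codimension at least $n-k-m+1\ge2$. Its complement $\mathcal O$ in the ball $\|\hat E_0\|<\varepsilon_0$ is therefore open, connected and of full measure.

On $\mathcal O$, all spaces in the extended iteration have constant dimension, and the selected Ritz values are separated from the others. Each $\Delta_t$ of the extended iteration is thus real analytic on $\mathcal O$.

*No $\Delta_t$ vanishes identically.* Choose disjoint row sets $J_1,\dots,J_k$, each consisting of $p$ of the first $pk$ unwanted rows and one later row. Let column $j$ of $\hat E_0$ have support exactly $J_j$. The $p+1$ eigenvalues in each set are distinct, so a small such $\hat E_0$ belongs to $\mathcal O$.

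The projection splits into $k$ problems, one for each wanted coordinate together with its set $J_j$. Each has at most one Ritz value above $\lambda_{k+1}$, hence exactly one. Thus $E$ splits in the same way, and $\mathcal S^+$ is a sum of lines supported on the $J_j$. Regularity forces each line to have full support.

Also $E(:,j)=\psi(\Lambda)\hat E(:,j)$, where $\deg\psi\le p$ and $\psi(\lambda_j)=1$. This column is nonzero, so $L_jE(:,j)$ spans the corresponding line. The support pattern therefore persists in every cycle. Each $\Delta_t$ is, up to sign, a product of nonzero entries and Vandermonde determinants.

By analyticity, all $\Delta_t$ are nonzero outside a null set. There $\mathcal L\hat E_t$ always has rank $k$, so the extended iteration coincides with Algorithm 1. ∎

## 5. Concluding Remarks

For one projection, ARR with $p$ additional blocks behaves like subspace iteration with $(p+1)k$ vectors. For the restarted iteration with a fixed strong filter, the best guarantee independent of the dimension is that of $k+p$ vectors. A Gaussian start does not improve this guarantee, and neither does the $G_1$-Assumption. Two fast initial cycles are also compatible with slow convergence ever after.

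The loss we construct begins in the third cycle, while many of the runs reported in [13] stop after two or three. Our results therefore do not conflict with those experiments. They also do not cover rounding errors, deflation or adaptive filters, all of which act on the residual space that causes the slowdown.

The index $k+p+1$ is sharp, but we do not claim that the exponent $1/4$ is. It remains to determine the smallest dimension in which the full loss occurs from a Gaussian start.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, *Does block size matter in randomized block Krylov low-rank approximation?*, arXiv:2508.06486, 2025.

[3] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

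[4] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[5] D. Kressner and N. Shao, *Sharp bounds for cluster robustness of randomized small-block Lanczos methods*, arXiv:2612.20030, 2026.

[6] R.-C. Li and L.-H. Zhang, *Convergence of the block Lanczos method for eigenvalue clusters*, Numer. Math., 131 (2015), pp. 83–113.

[7] H. Liu, Z. Wen, C. Yang, and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, J. Comput. Math., 37 (2019), pp. 889–915.

[8] R. A. Meyer, C. Musco, and C. Musco, *On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

[9] K. Neymeyr and M. Zhou, *The block preconditioned steepest descent iteration for elliptic operator eigenvalue problems*, Electron. Trans. Numer. Anal., 41 (2014), pp. 93–108.

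[10] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[11] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[12] E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput., 32 (2010), pp. 186–196.

[13] Z. Wen and Y. Zhang, *Block algorithms with augmented Rayleigh-Ritz projections for large-scale eigenpair computation*, arXiv:1507.06078, 2015.

[14] Z. Wen and Y. Zhang, *Accelerating convergence by augmented Rayleigh–Ritz projections for large-scale eigenpair computation*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 273–296.

[15] Q. Yuan, M. Gu, and B. Li, *Superlinear convergence of randomized block Lanczos algorithm*, arXiv:1808.06287, 2018.

[16] M. Zhou and K. Neymeyr, *Cluster robust estimates for block gradient-type eigensolvers*, Math. Comp., 88 (2019), pp. 2737–2765.
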